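# The Effect of Examples on In-Context Classification in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often modelled as Bayesian prediction under the pre-training distribution. For a two-class Gaussian mixture with $k$ examples, He et al. (2024) computed the accuracy of this predictor up to an additive error $O(\log k/k)$. They require a fixed dimension $m$, equal class variances, and class probabilities $\pi_\pm\gg\log k/\sqrt k$. We improve their theorem in two ways.

First, we show that a saddlepoint formula has error $O(N^{-2})$ in their setting, where $N=k\pi_+\pi_-$. In high dimension it has error $O(1/m)$, with an absolute constant, for all prompts and all variances. For $m\ge3$ these errors are relative to both the accuracy and the error probability.

Second, we give an elementary formula in the population parameters whose error is $O(N^{-1/2})$ uniformly in the dimension and the class separation. This rate is optimal. The formula holds for non-Gaussian pre-training priors and, with one further error term, for non-Gaussian inputs. It gives sharp example sizes under imbalance and label noise, and it shows that the accuracy can remain random when $m\asymp k^2$.

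## 1 Introduction

A pre-trained language model can solve a new task from a few labelled examples in its prompt (Brown et al., 2020). Its prediction then depends both on what it learned in pre-training and on the number, balance and quality of the examples.

For classification, the theory follows two directions. The first analyzes trained linear attention. Frei and Vardi (2024) and Shen et al. (2025) give upper bounds on its error for Gaussian mixtures, and Yoon and Yun (2026) treat imbalanced multiclass prompts. Rysmakhanov et al. (2026) derive predictions for a logistic teacher when $k$ is proportional to $m$.

The second direction treats the model as a Bayesian predictor (Xie et al., 2021; Lin and Lee, 2024). Here He et al. (2024) obtain the class-wise accuracy for a Gaussian mixture with shifted means, imbalance and label noise. Their theorem leaves three gaps. Its additive remainder hides small error probabilities. Its dimension is fixed, although a prompt usually has fewer examples than an embedding has coordinates. Finally, both the prior and the inputs are Gaussian, and more general distributions are left as an open direction.

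Discriminant analysis supplies related results. Normal approximations for $m\asymp k$ go back to Raudys and Deev (see Raudys and Young, 2004). Fujikoshi (2000) gives error bounds for Gaussian linear discriminants, and Zollanvari and Dougherty (2014) study Bayesian error estimation in this regime. Hall, Marron and Neeman (2005) identify the high-dimensional bias caused by unequal class sizes. Aoshima and Yata (2019) prove normal limits, without rates, for bias-corrected quadratic classifiers on non-Gaussian data. These works take the class sizes as given. In an i.i.d. prompt they are random, and we will see that this changes the answer.

We therefore ask: **what is the accuracy of the Bayesian in-context classifier when no relation between $m$ and $k$ is assumed?**

**Theorem 1** answers this in the Gaussian model, with a relative error bound. **Theorem 2** gives a formula in the population parameters for general priors and inputs. **Proposition 1** shows that its rate is optimal, and that the formula of He et al. does not extend to $m\asymp k$. **Propositions 2–4** apply to specific demonstration scenarios.

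## 2 Classification Analysis

Section 2.1 describes the two models, Section 2.2 derives the accuracy, and Section 2.3 examines specific scenarios. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The letter $G$ denotes a standard normal variable independent of everything else.

### 2.1 Setups

Inputs lie in $\mathbb R^m$, and labels are written $s\in\{+,-\}$. The first model is that of He et al. (2024).

**Assumption 1 (Gaussian model).** Let $\sigma_+,\sigma_-,\sigma_M>0$.

- *Pre-training.* The probability of the label $+$ is uniform on $[0,1]$ and $\theta_s\sim\mathcal N(s\theta_M,\sigma_M^2I)$, all independently. An input with label $s$ is drawn from cluster $s$, that is, from $\mathcal N(\theta_s,\sigma_s^2I)$.
- *Examples.* The centers $\theta_s\sim\mathcal N(\theta_s^e,\sigma_{es}^2I)$ are independent, with $\sigma_{es}\ge0$. Given them, the $k$ examples $(x_i,y_i)$ are i.i.d. with $\mathbb P(y_i=s)=\pi_s$. An example with label $s$ is clean ($c_i=1$) with probability $p_s$, and is then drawn from cluster $s$. Otherwise ($c_i=0$) it is drawn from cluster $-s$.
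- *Query.* A query $x$ of class $y$ is a fresh draw from cluster $y$.

Let $n_s$ be the number of examples with label $s$, and put
$$k_s=k\pi_s,\quad N=k\pi_+\pi_-,\quad \gamma=p_++p_--1,\quad \delta=\theta_+-\theta_-,\quad \Delta=\|\delta\|.$$
Since $1/N=1/k_++1/k_-$, the number $N$ is the expected size of the smaller class up to a factor of two.

**Assumption 2 (General model).** Fix $B\ge1$ and let $k\ge2$.

- *Pre-training.* This is as in Assumption 1 with $\sigma_\pm=1$, except that $\theta_s$ has an arbitrary density $e^{-V_s}$ with $V_s\in C^2$ and $\|\nabla^2V_s\|_{\rm op}\le B$.
- *Examples and query.* The centers $\theta_\pm$ are fixed and the pairs $(y_i,c_i)$ are as in Assumption 1. Each input is its cluster center plus an independent copy of a vector $\xi$. The coordinates of $\xi$ are independent and centered, with variances at least $1/B$ and sixth moments at most $B$.
- *Non-degeneracy.* With $\Sigma=\operatorname{Cov}\xi$ and
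$$S^2=\gamma^2\,\delta^\top\Sigma\delta+\operatorname{tr}(\Sigma^2)/N,$$
we have $|\gamma|\ge1/B$, $S\ge1/B$, $\|\nabla V_s(\theta_s)\|\le BS$ and $N\ge\log k$.

Assumption 2 places no upper bound on $m$ or $\Delta$, and $\Sigma$ may differ from the pre-training covariance. The prior may be multimodal. For instance, a mixture of laws $\mathcal N(z,\sigma_M^2I)$ whose centers have diameter $R$ satisfies $\|\nabla^2V_s\|_{\rm op}\le\sigma_M^{-2}+R^2\sigma_M^{-4}$. By rotation, Gaussian noise may have a non-diagonal covariance. The equal-variance Gaussian model with fixed parameters and $\gamma\delta\ne0$ is a special case, after rescaling and conditioning on $\theta_\pm$.

### 2.2 ICL Decision and Prediction Accuracy

**ICL decision.** The model computes the posterior log-odds $L(x)$ of the label $+$ under the pre-training distribution, and predicts $+$ when $L(x)>0$. In the Gaussian model, $L$ is known explicitly.

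**Lemma 1 (He et al., 2024, Lemmas 1 and 2).** *Under Assumption 1, put*
$$\lambda_s=\frac{\sigma_s^2}{\sigma_M^2},\quad h_s=\frac1{n_s+\lambda_s},\quad \hat\theta_s=h_s\Big(s\lambda_s\theta_M+\sum_{y_i=s}x_i\Big),\quad v_s=\sigma_s^2(1+h_s).$$
*Then*
$$L(x)=\ell_k+\frac{\|x-\hat\theta_-\|^2}{2v_-}-\frac{\|x-\hat\theta_+\|^2}{2v_+},\qquad \ell_k=\log\frac{n_++1}{n_-+1}+\frac m2\log\frac{v_-}{v_+}.\tag{1}$$

**Accuracy in the Gaussian model.** Let $P=\mathbb P(L(x)>0)$, so the accuracy is $P$ for a positive query and $1-P$ for a negative one. We compute $P$ in two settings. In both, $(x-\hat\theta_+,\,x-\hat\theta_-)$ is Gaussian with a mean $(d_+,d_-)$ and covariance $\Gamma\otimes I_m$, where $\Gamma$ is a $2\times2$ matrix.

**(a) Given the prompt.** The examples are arbitrary and fixed, and $x\sim\mathcal N(\vartheta,\tau^2I)$. Then $d_s=\vartheta-\hat\theta_s$ and $\Gamma_{ss'}=\tau^2$. The choice $(\vartheta,\tau^2)=(\theta_y,\sigma_y^2)$ gives the accuracy on the realized task. The choice $(\theta_y^e,\sigma_y^2+\sigma_{ey}^2)$ gives the quantity computed in Theorem 1 of He et al.

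**(b) Given the labels.** We fix all $(y_i,c_i)$ and average over the centers, the inputs and the query. Let $n_{sj}$ count the examples with label $s$ from cluster $j$, and put $\omega_{sj}=\mathbf 1\{j=y\}-h_sn_{sj}$. Then
$$d_s=\sum_j\omega_{sj}\theta_j^e-sh_s\lambda_s\theta_M,\qquad 
\Gamma_{ss'}=\sigma_y^2+\sum_j\omega_{sj}\omega_{s'j}\sigma_{ej}^2+\mathbf 1\{s=s'\}\,h_s^2\sum_jn_{sj}\sigma_j^2 .$$

Put $J=\operatorname{diag}(-1/v_+,1/v_-)$ and $D_{ss'}=\langle d_s,d_{s'}\rangle$. Let $a_1,a_2$ be the eigenvalues of $J\Gamma$, which are real. On the interval where $a_1t<1$ and $a_2t<1$, Gaussian integration gives
$$K(t):=\log\mathbb Ee^{tL}=t\ell_k-\frac m2\log\det(I-tJ\Gamma)+\frac t2\operatorname{tr}\big[(I-tJ\Gamma)^{-1}JD\big].$$
If $0<P<1$, then $K$ has a unique minimizer $\hat t$. Define
$$w=\operatorname{sgn}(\hat t)\sqrt{-2K(\hat t)},\qquad u=\hat t\sqrt{K''(\hat t)},\qquad \varepsilon=\max_{j}\frac{|a_j|}{(1-a_j\hat t)\sqrt{K''(\hat t)}},$$
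$$\widehat P=1-\Phi(w)+\phi(w)\Big(\frac1u-\frac1w\Big).\tag{2}$$
If $\hat t=0$, set $\widehat P=\frac12-\phi(0)K'''(0)/(6K''(0)^{3/2})$. In setting (a), $\hat t$ has the closed form (8) below.

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds under Assumption 1, in both settings, whenever $0<P<1$.*

1. *If $\varepsilon\le\varepsilon_0$, then $|P-\widehat P|\le C\varepsilon^2$. If also $m\ge3$, then*
$$|P-\widehat P|\le C\varepsilon^2\min(P,1-P).$$
2. *In all cases, $\varepsilon^2\le2/m$.*
3. *In setting (a) with $\sigma_+=\sigma_-$, put $h=|h_+-h_-|$. If $2h\|\vartheta-\hat\theta_+\|<\|\hat\theta_+-\hat\theta_-\|$, then*
$$\varepsilon^2\le\frac{2\tau^2h^2}{\|\hat\theta_+-\hat\theta_-\|^2}.$$

Section A.1 contains the proof. It tilts the law of $L$ to the saddlepoint and expands the tilted law, with all constants controlled by $\varepsilon$.

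To compare with He et al., take equal variances and $\gamma\delta\neq0$, and fix $m$ and all parameters except $k$ and $\pi_\pm$. By Chernoff bounds, outside an event of probability $O(e^{-cN})$ we have $h=O(1/N)$, $\|\hat\theta_+\|=O(1)$ and $\|\hat\theta_+-\hat\theta_-\|\ge|\gamma|\Delta/2$. The remainder is therefore $O(N^{-2})$.

This is $O(k^{-2})$ for fixed class probabilities, and $o(1/k)$ throughout their range $\pi_\pm\gg\log k/\sqrt k$. It tends to zero as soon as $\pi_\pm\gg1/k$. For $\pi_\pm=1/2$ we have $h=O_P(k^{-3/2})$, so the remainder is $O_P(k^{-3})$. Once $m$ exceeds an absolute constant, part 2 needs no condition on $k$, the variances, the noise or the strength of the prior.

**Remark 1.** Formula (2) is due to Lugannani and Rice (1980), and Kuonen (1999) applied it to quadratic forms. The method of tilting and expanding is also classical (Jensen, 1995). Our contribution is the bound with an absolute constant, uniform over all thresholds and noncentralities. Butler and Paolella (2008) compute limiting relative errors in the extreme tail for ratios of quadratic forms. The finite-sample bound of Niu et al. (2024) covers more general sums, but it is of first order and grows with the depth of the tail.

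**Accuracy in the general model.** Under Assumption 2, let $A_s$ be the probability, given the prompt, that a query of class $s$ is classified correctly. Put $e_s=\sum_{y_i=s}(c_i-p_s)$, and define
$$\mu_s=\log\frac{\pi_s}{\pi_{-s}}+\frac{m(\pi_s-\pi_{-s})}{2N}+\frac{\Delta^2}{2}\gamma\,(1-p_s+p_{-s}),$$
$$W_s=\frac m2\Big(\frac1{k_+^2}+\frac1{k_-^2}\Big)(n_s-k_s)+\Delta^2\Big(\frac{(1-p_s)e_s}{k_s}+\frac{p_{-s}e_{-s}}{k_{-s}}\Big).$$
The variable $W_s$ is centered and depends only on the pairs $(y_i,c_i)$. Let $T_s^2=S^2+\operatorname{Var}W_s$. Since $n_s,e_+,e_-$ are uncorrelated,
$$T_s^2=S^2+\frac{m^2N}4\Big(\frac1{k_+^2}+\frac1{k_-^2}\Big)^2+\Delta^4\Big(\frac{p_s(1-p_s)^3}{k_s}+\frac{p_{-s}^3(1-p_{-s})}{k_{-s}}\Big).$$

**Theorem 2.** *Under Assumption 2, put $\eta=N^{-1/2}$ if $\xi$ is Gaussian, and $\eta=N^{-1/2}+\|\delta\|_\infty/S$ otherwise. There is a constant $C_B$, depending only on $B$, such that for both classes*
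$$\mathbb E\Big|A_s-\Phi\Big(\frac{\mu_s+W_s}{S}\Big)\Big|\le C_B\,\eta,\qquad\qquad \Big|\mathbb EA_s-\Phi\Big(\frac{\mu_s}{T_s}\Big)\Big|\le C_B\,\eta.\tag{3}$$

The proof is given in Section A.2. We remove the prior with the heat equation, apply a normal approximation to the query, and linearize in the label counts. The difficulty is that the first and last steps leave errors of size $m/N^2$, which can far exceed the spread $S$ of the log-odds. We show that the randomness of the counts absorbs these errors.

The three terms of $\mu_s$ are the label prior, a dimension-dependent bias toward the majority label, and the signal that survives the label noise. For fixed $m$ and Gaussian data, (3) recovers the limit $P_s^*$ and the $k^{-1/2}$ convergence rate in Proposition 1 of He et al., with $\sigma_{es}=0$. For $m\asymp k$ it has the form of the Raudys–Deev approximation. To our knowledge, the correction $W_s$ and the uniformity in $m$ are new.

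**Sharpness.** With unit variances and fixed centers, the dominant term of He et al. is
$$\widetilde A_+=\Phi\big(\widetilde L(\theta_+)/\|\hat\theta_+-\hat\theta_-\|\big),$$
where $\widetilde L$ is the linear function obtained from (1) by replacing both denominators $2v_s$ with $2$.

**Proposition 1 (Sharpness).** *Take Assumption 1 with $\sigma_\pm=\sigma_M=1$, $\sigma_{e\pm}=0$ and $\theta_s^e=s\theta_M$.*

1. *Let $\pi_\pm=1/2$, $p_\pm=1$ and $\Delta^2=m^{3/4}$. For every even $k\ge10$, Assumption 2 holds with $B=15$, and*
$$\liminf_{m\to\infty}\big|\mathbb EA_+-\Phi(\mu_+/T_+)\big|\ge\frac1{8\sqrt N}.$$
2. *Fix $\Delta>0$, positive $\pi_+\neq\pi_-$, and $p_\pm$ with $\gamma\ne0$. If $k\to\infty$ and $m/N\to\varrho\in(0,\infty)$, then $\widetilde A_+-A_+$ converges in probability to a nonzero constant.*

See Section A.3 for the proof. In part 2, the linear rule counts the dimension bias twice.

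### 2.3 Different Demonstration Scenarios

The three propositions below are proved in Section A.4.

**Contradicting knowledge.** He et al. treat the two extremes $k\sigma_M^2\ll1$ and $k\sigma_M^2\gg1$. For exactly balanced prompts the transition can be located exactly. The argument uses the classical independence of the sum and the difference of the class means (cf. John, 1961).

**Proposition 2 (Contradicting knowledge).** *Take Assumption 1 with $\sigma_\pm=1$, $\sigma_{e\pm}=0$ and $\theta_s^e=s\iota\theta_M\ne0$, where $\iota=1$ for matching and $\iota=-1$ for contradicting knowledge. Suppose each label has $n=k/2\ge1$ examples, of which $f$ are not clean. Put $\lambda=\sigma_M^{-2}$ and $\nu=(n-2f+\iota\lambda)\Delta/\sqrt k$. In setting (b), both classes have accuracy*
$$\mathbb E\,\Phi\Bigg(\frac{\Delta}{\sqrt{4+k(n+\lambda)^{-2}}}\cdot\frac{\nu+G}{\sqrt{(\nu+G)^2+\chi^2_{m-1}}}\Bigg).$$
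*Under contradicting knowledge, this exceeds $1/2$ if and only if $n-2f>\lambda$, in every dimension. If $\lambda$ is fixed, $\limsup f/n<1/2$ and $k,\Delta\to\infty$, then for either $\iota$ it tends to $1$ if and only if $k\gg m/\Delta^4$.*

**Imbalanced examples and label noise.** Labels drawn independently can require many more examples.

**Proposition 3 (Example size).** *Consider a sequence of problems satisfying Assumption 2 with fixed $B,\pi_\pm,p_\pm$ and $\gamma>0$. Suppose $k,\Delta\to\infty$ and $\eta\to0$.*

1. *If $\pi_+=\pi_-$, then $\mathbb EA_s\to1$ if and only if*
$$k\gg\max\big\{m/\Delta^4,\ (m/\Delta^2)^{2/3}\big\}.$$
2. *If $\pi_+<\pi_-$, then $\mathbb EA_-\to1$. Put*
$$k^*=\frac{\pi_--\pi_+}{\pi_+\pi_-\,\gamma\,(1-p_++p_-)}\cdot\frac m{\Delta^2}.$$
*Then $\mathbb EA_+\to1$ if $\liminf k/k^*>1$, and $\mathbb EA_+\to0$ if $\limsup k/k^*<1$.*

For example, let $\Delta=m^{1/4}$ in the model of Proposition 2. An exactly balanced prompt succeeds as soon as $k\to\infty$. A prompt whose labels are fair coin flips needs $k\gg m^{1/3}$, and an imbalanced prompt needs $k$ of order $m^{1/2}$.

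Part 2 is the counterpart, for the Bayesian predictor with noisy labels, of the threshold of Hall, Marron and Neeman (2005). The exponent $2/3$ in part 1 comes from the random class sizes and is absent when they are fixed.

**Variation between prompts.** The random class sizes can also prevent the accuracy from concentrating.

**Proposition 4 (Random accuracy).** *Consider a sequence of problems satisfying Assumption 2 with fixed $B$, $\Sigma=I$ and $\pi_\pm=1/2$. If $k\to\infty$, $\sqrt m/k\to\zeta\in(0,\infty)$ and $\mu_s/S\to\beta\in\mathbb R$, then*
$$A_s\xrightarrow{d}\Phi(\beta+\zeta G),\qquad \mathbb EA_s\to\Phi\big(\beta/\sqrt{1+\zeta^2}\big).$$

Substituting the expected class sizes would give $\Phi(\beta)$ instead. When $m=k^2$ and $\Delta$ is bounded, the accuracy of a random prompt is asymptotically uniform on $[0,1]$.

## 3 Conclusion

We computed the accuracy of the Bayesian in-context classifier without tying the dimension to the number of examples. In the Gaussian model with fixed class probabilities, the additive remainder $O(\log k/k)$ becomes $O(k^{-2})$, and it is relative for $m\ge3$. For general priors, a single formula holds in every dimension at the optimal rate.

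Some cases remain open. For bounded $m$ and unequal variances, $\varepsilon$ need not be small, and the exact noncentral chi-square law must be used. Theorem 2 assumes equal class covariances and a prior of bounded curvature, so arbitrarily strong priors are covered only in the Gaussian model. All results concern the ideal Bayesian predictor, and we have not tested them on trained transformers.

## Appendix A. Proofs

Sections A.1 and A.2 prove the theorems, and Sections A.3 and A.4 prove the propositions. We use two classical facts.

- **Berry–Esseen inequality.** For independent centered $X_j$ with total variance $\sigma^2>0$, the Kolmogorov distance between $\sum_jX_j$ and $\mathcal N(0,\sigma^2)$ is at most $C\sigma^{-3}\sum_j\mathbb E|X_j|^3$.
- **Covariance bounds.** A density $e^{-U}$ with $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$ has covariance between $\beta^{-1}I$ (Cramér–Rao) and $\alpha^{-1}I$ (Brascamp and Lieb, 1976).

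### A.1 Proof of Theorem 1

All constants in this section are absolute.

**Lemma 2.** *Let $Y=\sum_j[\beta_jg_j+\alpha_j(g_j^2-1)/2]$ be a finite sum with variance one, where the $g_j$ are independent standard normals. Put $\varepsilon=\max_j|\alpha_j|>0$, $y_0=1/(4\varepsilon)$, $\kappa=\mathbb EY^3/6$ and $\psi(z)=\log\mathbb Ee^{zY}$. Then $|\kappa|\le\varepsilon/2$, and for complex $|z|\le y_0$,*
$$\Big|\psi(z)-\frac{z^2}2\Big|\le\frac23\varepsilon|z|^3\le\frac{|z|^2}6,\qquad \Big|\psi(z)-\frac{z^2}2-\kappa z^3\Big|\le\varepsilon^2|z|^4.\tag{4}$$
*The function $\mathcal D(y)=\mathbb Ee^{iyY}-e^{-y^2/2}(1+\kappa(iy)^3)$ satisfies $\int|\mathcal D(y)|/|y|\,dy\le C\varepsilon^2$. If $|\alpha_j|=\varepsilon$ for at least three indices, then also $\int|\mathcal D(y)|\,dy\le C\varepsilon^2$. In all cases, $\sup_z|\mathbb P(Y\le z)-\Phi(z)|\le C\varepsilon$.*

*Proof.* We have $\sum_j(\alpha_j^2/2+\beta_j^2)=1$, so $\varepsilon\le\sqrt2$. Moreover,
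$$\psi(z)=\sum_j\Big[-\frac12\log(1-\alpha_jz)-\frac{\alpha_jz}2+\frac{\beta_j^2z^2}{2(1-\alpha_jz)}\Big]=\sum_{l\ge2}z^l\sum_j\alpha_j^{l-2}\Big(\frac{\alpha_j^2}{2l}+\frac{\beta_j^2}2\Big).$$
The coefficient of $z^l$ has modulus at most $\varepsilon^{l-2}/2$. This gives the bound on $\kappa$ and (4).

For $|y|\le y_0$, combine (4) with $|e^z-1-z|\le|z|^2e^{|z|}$ to get
$$|\mathcal D(y)|\le\varepsilon^2(y^4+y^6)e^{-y^2/3}.$$
For $|y|>y_0$, use
$$|\mathbb Ee^{iyY}|=\prod_j(1+\alpha_j^2y^2)^{-1/4}\exp\Big(-\frac{\beta_j^2y^2}{2(1+\alpha_j^2y^2)}\Big).$$
Every factor is nonincreasing in $|y|$, and by (4) the product at $y_0$ is at most $e^{-y_0^2/3}$. If at least $l\in\{1,3\}$ indices have $|\alpha_j|=\varepsilon$, it follows that
$$|\mathbb Ee^{iyY}|\le Ce^{-y_0^2/3}(y_0/|y|)^{l/2}.$$
The Gaussian term of $\mathcal D$ obeys the same bound. Integration gives both integral bounds, since $(1+y_0)e^{-y_0^2/3}\le C\varepsilon^2$.

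Finally, by Fourier inversion the Kolmogorov distance is at most $C\int|\mathbb Ee^{iyY}-e^{-y^2/2}|/|y|\,dy\le C\varepsilon$. ∎

**Reduction, and part 2.** Diagonalizing $\Gamma^{1/2}J\Gamma^{1/2}$ writes $L$ as a quadratic polynomial in $2m$ independent standard normals, with no cross terms. The coefficients of the squares are $a_1/2$ and $a_2/2$, each repeated $m$ times. Since $0<P<1$, the variable $L$ has no atoms and takes both signs. Hence $K$ is strictly convex and tends to infinity at both ends of its domain, so $\hat t$ exists and $K'(\hat t)=0$.

If $\varepsilon=0$, then $L$ is Gaussian, $u=w$ and $\widehat P=P$. Suppose $\varepsilon>0$. Replacing $L$ by $-L$ replaces $(P,\widehat P)$ by $(1-P,1-\widehat P)$, so we may assume $\hat t\ge0$.

Tilt the measure by $e^{\hat tL-K(\hat t)}$. The normals remain independent and Gaussian, with variances $1/(1-a_j\hat t)$. Under the tilted law, $Y=L/\sqrt{K''(\hat t)}$ therefore satisfies Lemma 2 with the $\varepsilon$ of the theorem, attained at least $m$ times. In particular $m\varepsilon^2/2\le1$, which proves part 2. Also,
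$$P=e^{-w^2/2}\,\mathbb E_{\hat t}\big[e^{-uY};Y>0\big],\qquad w^2/2=\psi(-u).\tag{5}$$

**Part 1.** Define
$$\mathsf M(u)=\int_0^\infty e^{-uz-z^2/2}dz=\frac{1-\Phi(u)}{\phi(u)},$$
$$\Lambda(u)=\int_0^\infty(z^3-3z)e^{-uz-z^2/2}dz=u^2-1-u^3\mathsf M(u).$$
For $u>0$, Fourier inversion gives
$$\mathbb E_{\hat t}[e^{-uY};Y>0]=\frac1{2\pi}\int\frac{\mathbb E_{\hat t}e^{iyY}}{u+iy}\,dy.$$
The function $e^{-y^2/2}(1+\kappa(iy)^3)$ is the Fourier transform of $\phi(z)(1+\kappa(z^3-3z))$. Lemma 2 and the bound $|u+iy|\ge\max(u,|y|)$ now yield
$$P=\phi(w)\big[\mathsf M(u)+\kappa\Lambda(u)+E\big],\qquad |E|\le\begin{cases}C\varepsilon^2&\text{for all }m,\\ C\varepsilon^2/(1+u)&\text{for }m\ge3.\end{cases}\tag{6}$$
The case $u=0$ follows by letting $u\downarrow0$ with $Y$ fixed. We next show that
$$\big|\widehat P/\phi(w)-\mathsf M(u)-\kappa\Lambda(u)\big|\le C\varepsilon^2/(1+u).\tag{7}$$

For $u=0$ the left side vanishes by definition. For $u>0$, put
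$$H(u)=\frac1u-\mathsf M(u)=\int_0^\infty e^{-uz}(1-e^{-z^2/2})\,dz.$$
Then $\widehat P/\phi(w)=\mathsf M(u)+H(u)-H(w)$ and $\Lambda(u)=u^2H'(u)$. The integral also gives $|H^{(j)}(u)|\le Cu^{-j-1}\min(1,u^{-2})$ for $j=0,1,2$.

If $u\le y_0$, then (4) and (5) give $|w^2/u^2-1|\le1/3$ and $w=u-\kappa u^2+O(\varepsilon^2u^3)$. By Taylor's theorem,
$$|H(u)-H(w)-\kappa u^2H'(u)|\le C\varepsilon^2u\min(1,u^{-2}),$$
which implies (7).

If $u>y_0$, convexity and (4) give $w^2/2=\psi(-u)\ge(u/y_0)\psi(-y_0)\ge uy_0/3$. Hence each of $H(w)\le Cw^{-3}$, $H(u)\le Cu^{-3}$ and $|\kappa\Lambda(u)|\le C\varepsilon u^{-2}$ is at most $C/(uy_0^2)$. This again implies (7).

Together, (6) and (7) give the additive bound. For $m\ge3$ they give $|P-\widehat P|\le C\varepsilon^2\phi(w)/(1+u)$. Now $\mathsf M(u)\ge1/(1+u)$ and $|\kappa\Lambda(u)|\le C\varepsilon/(1+u)$. For small $\varepsilon_0$, (6) therefore shows that
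$$\frac{\phi(w)}{2(1+u)}\le P\le\phi(0)\mathsf M(0)+C\varepsilon\le\frac23.$$
Thus $\min(P,1-P)\ge\phi(w)/(4(1+u))$, and the relative bound follows.

**Part 3.** In setting (a), $L(x)=L(\vartheta)+\langle b,g\rangle+a\|g\|^2/2$, where $g\sim\mathcal N(0,I_m)$ and
$$a=\tau^2\Big(\frac1{v_-}-\frac1{v_+}\Big),\qquad b=\tau\Big(\frac{d_-}{v_-}-\frac{d_+}{v_+}\Big).$$
We may assume $a\ne0$. Put $q=1/(1-at)$ and $\mathcal Q=\|b\|^2-2aL(\vartheta)$. Then
$$2aK'(t)=\|b\|^2q^2+ma^2q-\mathcal Q,\qquad K''(t)=ma^2q^2/2+\|b\|^2q^3.$$
Solving $K'(\hat t)=0$ shows that $\mathcal Q>0$ and
$$\frac1{1-a\hat t}=\frac{2\mathcal Q}{ma^2+\sqrt{m^2a^4+4\mathcal Q\|b\|^2}},\qquad \varepsilon^2=\frac{2a^2}{\sqrt{m^2a^4+4\mathcal Q\|b\|^2}}.\tag{8}$$

Write $\hat\delta=\hat\theta_+-\hat\theta_-=d_--d_+$. Expanding the squares gives
$$\mathcal Q=\frac{\tau^2\|\hat\delta\|^2}{v_+v_-}-2a\ell_k.$$
When $\sigma_+=\sigma_-=\sigma$, both $\ell_k$ and $-a$ have the sign of $n_+-n_-$. Hence $\mathcal Q\ge\tau^2\|\hat\delta\|^2/(v_+v_-)$. The hypothesis of part 3 gives
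$$\|b\|=\frac\tau{v_-}\Big\|\hat\delta+\frac{v_+-v_-}{v_+}d_+\Big\|\ge\frac{\tau\|\hat\delta\|}{2v_-}.$$
Finally, $|a|=\tau^2\sigma^2h/(v_+v_-)$ and $v_\pm\ge\sigma^2$. Therefore $\varepsilon^2\le a^2/(\|b\|\sqrt{\mathcal Q})\le2\tau^2h^2/\|\hat\delta\|^2$. ∎

### A.2 Proof of Theorem 2

Constants now depend only on $B$. We may assume that $N$ exceeds such a constant, since otherwise (3) is trivial. We treat $s=+$ and drop the subscript from $\mu,W,T$. The argument is the same for strict and weak inequalities, so $s=-$ follows by symmetry.

Assumption 2 gives $S^2\asymp\Delta^2+m/N$ and $S\ge1/B$. Put
$$r=\frac{S^2}N+\frac S{\sqrt N},\qquad Z=(Z_0,Z_+,Z_-)=\Big(\frac{n_+-k_+}{\sqrt N},\frac{e_+}{\sqrt{k_+}},\frac{e_-}{\sqrt{k_-}}\Big).$$
Then $\mathbb E\|Z\|^2\le3$. The event $\Omega=\{|n_+-k_+|\le N/2\}$ has probability at least $1-4/N$, and on it $n_s\ge k_s/2\ge N/2$. Steps 1–3 take place on $\Omega$. "Given the labels" means given all $(y_i,c_i)$.

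Among the examples with label $s$, let $\bar x_s$ be the mean input, $\bar\xi_s$ the mean noise and $\hat p_s$ the clean fraction. Write the query as $x=\theta_++\xi$. In this section we set $v_s=1+1/n_s$ and
$$d_+=\theta_+-\bar x_+=(1-\hat p_+)\delta-\bar\xi_+,\qquad d_-=\theta_+-\bar x_-=\hat p_-\delta-\bar\xi_- .$$

Let $\chi$ be a linear combination of $\delta,\bar\xi_+,\bar\xi_-$ whose coefficients lie in $[-1,1]$ and depend only on the labels. Given the labels, its coordinates are independent, with centered fourth moments at most $C/N^2$. Summing variances over coordinates gives
$$\operatorname{Var}(\|\chi\|^2\mid\text{labels})+\operatorname{Var}(\chi^\top\Sigma\chi\mid\text{labels})\le C\Big(\frac{\Delta^2}N+\frac m{N^2}\Big)\le\frac{CS^2}N.\tag{9}$$

**Step 1: removing the prior.** Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Fix a label $s$, abbreviate $n=n_s$, $\bar x=\bar x_s$ and $V=V_s$, and put $F_t=\log(e^{-V}*\varphi_t)$. Completing the square shows that the predictive density of class $s$ is
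$$\frac{\int\varphi_1(x-\theta)\varphi_{1/n}(\bar x-\theta)e^{-V(\theta)}d\theta}{\int\varphi_{1/n}(\bar x-\theta)e^{-V(\theta)}d\theta}=\varphi_{v_s}(x-\bar x)\,e^{R_s},$$
where
$$R_s=F_{1/(n+1)}\Big(\bar x+\frac{x-\bar x}{n+1}\Big)-F_{1/n}(\bar x).$$
Thus $L=L_0+R_+-R_-$, where $L_0$ is (1) with $\hat\theta_s=\bar x_s$ and $v_s=1+1/n_s$.

For $t\le1/(2B)$, let $\Theta$ have density proportional to $e^{-V(\theta)}\varphi_t(z-\theta)$. Tweedie's identities, obtained by differentiation and integration by parts, read
$$\nabla F_t(z)=\frac{\mathbb E\Theta-z}t=-\mathbb E\nabla V(\Theta),\qquad \nabla^2F_t(z)=\frac{\operatorname{Cov}\Theta-tI}{t^2}.$$
The covariance bounds give $\frac t{1+tB}I\preceq\operatorname{Cov}\Theta\preceq\frac t{1-tB}I$. Hence $\|\nabla^2F_t\|_{\rm op}\le2B$ and $\mathbb E\|\Theta-z\|\le t\|\nabla F_t(z)\|+\sqrt{2tm}$. Since $\nabla V$ is $B$-Lipschitz, it follows that
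$$\|\nabla F_t(z)\|\le2\|\nabla V(z)\|+2B\sqrt{2tm}.\tag{10}$$
Taylor's theorem and the heat equation $2\partial_tF_t=\operatorname{tr}\nabla^2F_t+\|\nabla F_t\|^2$ now give
$$|R_s|\le\frac{|\langle\nabla F_{1/(n+1)}(\bar x),\,d_s+\xi\rangle|}n+\frac C{n^2}\Big(\|d_s+\xi\|^2+m+\sup_{0<t\le1/n}\|\nabla F_t(\bar x)\|^2\Big).\tag{11}$$

By (9) and Chebyshev's inequality, $\|\bar\xi_s\|\le CS$ except with probability $C/N$. In that case $\|d_s\|\le CS$ and $\|\nabla V(\bar x)\|\le BS+B\|\bar x-\theta_s\|\le CS$. By (10), $\|\nabla F_t(\bar x)\|\le CS$ for all $t\le1/n$.

Next apply Chebyshev's inequality to the independent vector $\xi$. Except with probability $C/N$, we have $\|\xi\|^2\le C(m+N)$ and $|\langle\nabla F_{1/(n+1)}(\bar x),\xi\rangle|\le S\sqrt N$. Substituting into (11) gives, for some constant $C_1$,
$$\mathbb P\big(\Omega\cap\{|L-L_0|>C_1r\}\big)\le C/N.\tag{12}$$

**Step 2: normal approximation for the query.** Write
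$$L_0=\hat\mu+\langle b,\xi\rangle+\frac a2(\|\xi\|^2-\operatorname{tr}\Sigma),\qquad a=\frac1{v_-}-\frac1{v_+},\quad b=\frac{d_-}{v_-}-\frac{d_+}{v_+}.$$
Here $|a|\le2/N$ and
$$\hat\mu=\log\frac{n_++1}{n_-+1}+\frac m2\log\frac{v_-}{v_+}+\frac{\operatorname{tr}\Sigma+\|d_-\|^2}{2v_-}-\frac{\operatorname{tr}\Sigma+\|d_+\|^2}{2v_+}.$$
Since $\mathbb E[\|\bar\xi_s\|^2\mid\text{labels}]=\operatorname{tr}\Sigma/n_s$, the traces cancel in the conditional mean:
$$\bar\mu:=\mathbb E[\hat\mu\mid\text{labels}]=\log\frac{n_++1}{n_-+1}+\frac m2\log\frac{v_-}{v_+}+\frac{\Delta^2}2\Big(\frac{\hat p_-^2}{v_-}-\frac{(1-\hat p_+)^2}{v_+}\Big).$$
By (9), $\mathbb E[|\hat\mu-\bar\mu|;\Omega]\le CS/\sqrt N$.

Let $\hat S^2$ be the variance of $L_0$ given the prompt. The triangle inequality in $L^2$ gives $|\hat S-(b^\top\Sigma b)^{1/2}|\le C|a|\sqrt m\le CS/\sqrt N$. Moreover,
$$\mathbb E[b^\top\Sigma b\mid\text{labels}]=\Big(\frac{\hat p_-}{v_-}-\frac{1-\hat p_+}{v_+}\Big)^2\delta^\top\Sigma\delta+\sum_s\frac{\operatorname{tr}\Sigma^2}{n_sv_s^2}=S^2\Big(1+O\Big(\frac{1+\|Z\|}{\sqrt N}\Big)\Big).$$
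With (9), this gives $\mathbb E[|\hat S/S-1|;\Omega]\le C/\sqrt N$. In particular, $\mathbb P(\Omega\cap\{\hat S<S/2\})\le C/\sqrt N$.

Given the prompt, $L_0-\hat\mu$ is a sum of $m$ independent centered terms. When $\hat S\ge S/2$, its Kolmogorov distance from $\mathcal N(0,\hat S^2)$ is at most $C(\|b\|_3^3+m|a|^3)/S^3$. The expectation of this bound on $\Omega$ is at most
$$C\,\frac{\|\delta\|_\infty\Delta^2+mN^{-3/2}}{S^3}\le C\Big(\frac{\|\delta\|_\infty}S+\frac1{\sqrt N}\Big).$$
If $\xi$ is Gaussian, Lemma 2 bounds the distance by $C|a|/\hat S\le C/N$ instead.

Replacing $(\hat\mu,\hat S)$ by $(\bar\mu,S)$ changes a normal distribution function by at most $|\hat\mu-\bar\mu|/S+C|\hat S/S-1|$. Therefore
$$\mathbb E\Big[\sup_z\Big|\mathbb P(L_0>z\mid\text{prompt})-\Phi\Big(\frac{\bar\mu-z}S\Big)\Big|;\ \Omega\Big]\le C\eta.\tag{13}$$

**Step 3: linearizing in the counts.** On $\Omega$ we have $1/v_s=1+O(1/N)$ and $(\hat p_s-p_s)^2\le4Z_s^2/N$. We also have
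$$\log\frac{n_s+1}{k_s}=O\Big(\frac{1+|Z_0|}{\sqrt N}\Big),\qquad \hat p_s-p_s=\frac{e_s}{k_s}+O\Big(\frac{|Z_0Z_s|}N\Big),$$
$$\log v_s=\frac1{k_s}-\frac{n_s-k_s}{k_s^2}+O\Big(\frac{1+Z_0^2}{N^2}\Big).$$
Insert these into $\bar\mu$, using $p_-^2-(1-p_+)^2=\gamma(1-p_++p_-)$ and $1/k_--1/k_+=(\pi_+-\pi_-)/N$. Each of $N^{-1/2}$, $m/N^2$ and $\Delta^2/N$ is at most $Cr$, so
$$|\bar\mu-\mu-W|\le Cr(1+\|Z\|^2).\tag{14}$$

Put $X=\mu+W+SG$. This variable has mean $\mu$ and variance $T^2$, and $\mathbb P(X>0\mid\text{prompt})=\Phi((\mu+W)/S)$. By (12) and (13), $A_+$ lies between the two values $\Phi((\bar\mu\pm C_1r)/S)$, up to an error whose mean on $\Omega$ is at most $C\eta$. With (14), we obtain for some $C_2$
$$\mathbb E\Big|A_+-\Phi\Big(\frac{\mu+W}S\Big)\Big|\le C\eta+\mathbb P\big(|X|\le C_2r(1+\|Z\|^2)\big).$$
Both claims in (3) therefore follow from
$$\mathbb P\big(|X|\le C_2r(1+\|Z\|^2)\big)+\big|\mathbb P(X>0)-\Phi(\mu/T)\big|\le C/\sqrt N.\tag{15}$$

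**Step 4: proof of (15).** The variable $W$ is a sum of $k$ i.i.d. centered terms, each bounded by $Cr$. Since $\frac12N^{-2}\le k_+^{-2}+k_-^{-2}\le N^{-2}$,
$$c\,(S+mN^{-3/2})\le T\le C\,(S+S^2/\sqrt N)=Cr\sqrt N.\tag{16}$$

*Case 1: $\Delta^2\le4B^2(N+m/N)$.* Then $\Delta^2\le CN$ or $\Delta^2\le Cm/N$. In both cases $\Delta^2/\sqrt N\le C(\Delta+mN^{-3/2})$, so (16) gives $r\le CT/\sqrt N$.

Write $SG$ as a sum of arbitrarily many i.i.d. normals, so that their third absolute moments have a negligible sum. The Berry–Esseen inequality then bounds the Kolmogorov distance between $X$ and $\mathcal N(\mu,T^2)$ by $Cr/T\le C/\sqrt N$. This controls the second term of (15).

The first term requires a concentration bound for an interval of random width, in the spirit of Chen and Shao (2007). Split the examples into groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and split $G$ into two independent halves. This gives $X=\mu+X'+X''$ and $Z=Z'+Z''$, where the centered pairs $(X',Z')$ and $(X'',Z'')$ are independent.

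Each of $X'$ and $X''$ has variance at least $T^2/3$. By the same Berry–Esseen bound, each falls in any fixed interval of length $l$ with probability at most $C(l+r)/T$. Conditioning on $(X',Z')$ gives
$$\mathbb P\big(|X|\le C_2r(1+4\|Z'\|^2)\big)\le\frac{Cr}T\,\mathbb E(1+\|Z'\|^2)\le\frac C{\sqrt N}.$$
The same holds with $Z''$. Since $\|Z\|^2\le4\max(\|Z'\|^2,\|Z''\|^2)$, a union bound proves (15).

*Case 2: $\Delta^2>4B^2(N+m/N)$.* We have $1-p_++p_-\ge|\gamma|$. Also $\pi_\pm\ge1/k$, so $|\log(\pi_+/\pi_-)|\le\log k\le N$. Hence
$$|\mu|\ge\frac{\Delta^2}{2B^2}-N-\frac m{2N}\ge\frac{\Delta^2}{4B^2}.$$
In this case $S\le C\Delta$ and $\sqrt N\le\Delta$. Thus $r\le C|\mu|/N$, and by (16), $T\le C|\mu|/\sqrt N$.

By the inequalities of Chebyshev and Markov, each of
$$\mathbb P(|X-\mu|\ge|\mu|/2),\qquad \Phi(-|\mu|/T),\qquad \mathbb P\big(C_2r(1+\|Z\|^2)\ge|\mu|/2\big)$$
is at most $C/N$. This proves (15). ∎

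### A.3 Proof of Proposition 1

**Part 1.** Here $\nabla^2V_s=I$, $\nabla V_s(\theta_s)=0$, $\gamma=1$, $S\ge1$ and $N=k/4\ge\log k$, so Assumption 2 holds with $B=15$. Fix $k$ and let $m\to\infty$. Since $\mu_+=m^{3/4}/2$ and $T_+$ is of order $m$, we have $\Phi(\mu_+/T_+)\to1/2$.

Condition on the labels. By the law of large numbers, $\|x-\hat\theta_s\|^2/m\to1+n_sh_s^2=1+h_s-h_s^2$. Hence $L/m\to f(h_-)-f(h_+)$ in probability, where
$$f(h)=\frac12\Big[\log(1+h)-\frac{h^2}{1+h}\Big],\qquad f'(h)=\frac{1-h-h^2}{2(1+h)^2}>0\ \text{ on }[0,\tfrac12].$$
So $\mathbb P(L>0)\to1$ when $n_+>n_-\ge1$. When $n_+=n_-$, the variable $L$ has mean $\Delta^2/(2v_+)$ and variance $O(m)$, so again $\mathbb P(L>0)\to1$.

Using $\binom k{k/2}2^{-k}\ge(2k)^{-1/2}$ and $k\ge10$, we conclude that
$$\liminf_{m\to\infty}\mathbb EA_+\ge\frac12+\frac12\binom k{k/2}2^{-k}-2^{-k}\ge\frac12+\frac1{4\sqrt k}=\frac12+\frac1{8\sqrt N}.$$

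**Part 2.** Both $\mu_+$ and $S$ have finite limits, the latter positive, and $\operatorname{Var}W_+\to0$. Theorem 2 gives $A_+=\Phi(\mu_+/S)+o_P(1)$. On the other hand, Chebyshev's inequality gives, up to $o_P(1)$,
$$\|\theta_+-\hat\theta_-\|^2=p_-^2\Delta^2+\frac m{k_-},\qquad \|\theta_+-\hat\theta_+\|^2=(1-p_+)^2\Delta^2+\frac m{k_+},$$
$$\|\hat\theta_+-\hat\theta_-\|=S,\qquad \ell_k=\log\frac{\pi_+}{\pi_-}+\frac\varrho2(\pi_+-\pi_-).$$
Thus $\widetilde A_+=\Phi\big([\mu_++\varrho(\pi_+-\pi_-)/2]/S\big)+o_P(1)$, and the two limits differ. ∎

### A.4 Proofs of Propositions 2–4

**Proof of Proposition 2.** Since $n_+=n_-$, the log-odds $L$ is a positive multiple of $\langle U_1,U_2\rangle$, where
$$U_1=\frac{n+\lambda}{\sqrt k}(\hat\theta_+-\hat\theta_-),\qquad U_2=x-\frac{\hat\theta_++\hat\theta_-}2.$$
These vectors are jointly Gaussian and uncorrelated, hence independent. For a positive query,
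$$U_1\sim\mathcal N\Big(\frac{\nu\delta}\Delta,\ I\Big),\qquad U_2\sim\mathcal N\Big(\frac\delta2,\ \Big(1+\frac k{4(n+\lambda)^2}\Big)I\Big).$$
Conditioning on $U_1$ gives the formula. The negative class is symmetric.

Given $\chi^2_{m-1}$, the integrand minus $1/2$ is an odd, nondecreasing and nonconstant function of $\nu+G$. Its expectation therefore has the sign of $\nu$, which gives the threshold.

In the stated limit, $\nu\asymp\sqrt k\,\Delta\to\infty$. The argument of $\Phi$ is then $(1+o_P(1))\Delta\nu/(2\sqrt{\nu^2+m})$. It tends to infinity if and only if $k\Delta^4/m\to\infty$. ∎

**Proof of Proposition 3.** By Theorem 2, it suffices to find the limit of $\mu_s/T_s$.

In part 1, $\mu_s\asymp\Delta^2$, and the label-noise term of $T_s^2$ is $O(\Delta^4/k)=o(\mu_s^2)$. The rest of $T_s^2/\mu_s^2$ is of exact order
$$\frac1{\Delta^2}+\frac m{k\Delta^4}+\frac{m^2}{k^3\Delta^4}.$$
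This tends to zero exactly under the stated condition.

In part 2, $S\to\infty$, so (16) gives $T_s=o(S^2)$. All three terms of $\mu_-$ are positive, so $\mu_-\ge cS^2$. Finally,
$$\mu_+=\frac{\Delta^2}2\gamma(1-p_++p_-)\Big(1-\frac{k^*}k\Big)+O(1),\qquad S^2\asymp\Delta^2\Big(1+\frac{k^*}k\Big).$$
Hence eventually $\mu_+\ge cS^2$ if $\liminf k/k^*>1$, and $\mu_+\le-cS^2$ if $\limsup k/k^*<1$. ∎

**Proof of Proposition 4.** We have $\Delta^2\asymp|\mu_s|=O(S)=O(\Delta+\sqrt k)$, so $\Delta^2=O(\sqrt k)$. Therefore $S\sim2\sqrt{m/k}$ and $\eta\to0$. Also,
$$W_s=\frac{4m}{k^2}\Big(n_s-\frac k2\Big)+O_P(1).$$
The central limit theorem for $n_s$ gives $W_s/S\xrightarrow{d}\zeta G$, and the first bound in (3) gives the limit law of $A_s$. Since $A_s$ is bounded, its mean converges to $\mathbb E\Phi(\beta+\zeta G)=\Phi(\beta/\sqrt{1+\zeta^2})$. ∎
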